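# Beyond Balanced Peer Loss: Optimal Excess Risk under an Unknown Noise Matrix

Claude

*Autonomous unpublished manuscript*

## Abstract

Peer loss (Liu & Guo, 2020) learns from noisy binary labels without the noise rates. It is optimal for balanced classes. Otherwise its excess risk is bounded by the class imbalance, which can be close to one. We show that the price of unknown noise rates is of second order in $R^*$, the best clean risk in the hypothesis class. For the noise model of peer loss, any prior and any number $K$ of classes, we obtain excess risk $2(R^*)^2/(1-p_{\max})$ whenever $R^*<1-p_{\max}$. We then allow an arbitrary invertible noise matrix, measuring risk up to a renaming of the classes. For $K\ge3$ balanced classes, the minimax excess risk is $\Theta(\min\{R^*,K(R^*)^2\})$. For general priors, the best approximation ratio is $1+\Theta(\rho/(1-2\rho))$, where $\rho<1/2$ measures how far the problem is from having anchor points, and no finite ratio is possible at $\rho=1/2$. These constants depend on neither $K$ nor the noise matrix.

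## 1. Introduction

Training labels are often corrupted at unknown rates. Correcting the loss requires these rates, and identifying them requires assumptions on the clean distribution that noisy data cannot confirm. Peer loss avoids this step. Liu & Guo (2020, Theorems 2 and 3) prove that its minimizer is optimal in the hypothesis class when the two classes are balanced, and has excess risk at most $|\mathbb P(Y=+1)-\mathbb P(Y=-1)|$ in general. Their remedy for unequal priors, a weighted peer term, needs the noise rates again.

Bakshi & Maity (2023) showed that exact optimality is impossible outside the balanced binary case. This leaves open how much must be lost. We determine the loss up to absolute constants. Our results are the following.

1. For the noise model of peer loss, we give two modified peer terms whose excess risk is quadratic in $R^*$. The first uses the class prior, and its guarantee contains both bounds of Liu & Guo (Theorem 1). The second needs no side information (Theorem 2).
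2. For every invertible noise matrix and every $K$, we give a noise-invariant objective whose minimizer has risk at most $5R^*$ on balanced classes, up to renaming (Theorem 3). No anchor or identifiability assumption is made.
3. For every invertible noise matrix and every prior, we achieve the ratio $1+2\rho/(1-9\rho)$ for $\rho<1/9$, and a finite ratio for all $\rho<1/2$ (Theorems 4 and 5).
4. We prove lower bounds of matching order for all learning rules (Theorems 6 and 7), and finite-sample versions of Theorems 1–4 (Theorem 8).

The key lemma is proved after the conclusion. All other proofs are in the Appendix.

### 1.1 Related Work

**Learning from Noisy Labels.** A known noise matrix can be inverted inside the loss (Natarajan et al., 2013; Patrini et al., 2017). An unknown one can be recovered from extreme label frequencies under irreducibility or anchor-point assumptions (Scott et al., 2013; Menon et al., 2015; Liu & Tao, 2016; Katz-Samuels et al., 2019), or by volume minimization under a scattering assumption (Li et al., 2021). Menon et al. also show that the balanced error needs no correction. We bound the 0-1 risk when the noise matrix need not be identifiable.

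**More Recent Works.** The determinant loss of Xu et al. (2019) is invariant to all invertible noise. For two classes, however, the determinant is proportional to the peer risk, so it has the same bias under imbalance. Zhu et al. (2024) analyze ERM that ignores the noise, with bounds governed by the agreement between clean and noisy posteriors.

The closest work is that of de Juan et al. (2026). They estimate a diagonally dominant noise matrix from approximately pure regions, with entrywise bias of order $\rho$ divided by the dominance margin. Our Theorem 4 bounds the risk itself, and its bias term has no dependence on the noise matrix. Example 2 shows that their choice of regions cannot give this. Related geometric problems arise in nonnegative matrix factorization (Arora et al., 2012; Gillis & Vavasis, 2015; Barbarino et al., 2025).

**Peer Prediction.** Peer loss derives from the correlated agreement mechanism (Dasgupta & Ghosh, 2013; Shnayder et al., 2016), which scores reports with a sign matrix. Section 4.2 replaces this with a real scoring matrix learned from the noisy distribution.

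## 2. Preliminaries

Let $(X,Y)$ take values in $\mathcal X\times[K]$, with $K\ge2$. The prior $p$ of $Y$ has positive entries, the smallest and largest being $p_{\min}$ and $p_{\max}$. Write $u$ for the uniform prior and $\delta_p=p_{\max}-p_{\min}$. The learner sees $(X,\tilde Y)$, where
$$\mathbb P(\tilde Y=k\mid X,Y=j)=T_{jk}$$
and $T$ is unknown and invertible.

Vectors are rows, except for the all-ones column $\mathbf 1$, and $e_k$ is the $k$th basis vector. We write $\|v\|$ for the $\ell_1$ norm and $\|A\|$ for the largest $\ell_1$ norm of a row, so that $\|vA\|\le\|v\|\|A\|$. "Stochastic" means row-stochastic.

Let $\mathcal F$ be any class of classifiers $f:\mathcal X\to[K]$, and let $R(f)=\mathbb P(f(X)\ne Y)$. Following Liu & Guo, we take minima over $\mathcal F$ to be attained. Let $f^*$ minimize $R$ **over $\mathcal F$**, and put $R^*=R(f^*)$. We abbreviate $f(X)$ to $f$.

Since $\mathbb P(f\ne f^*)\le\min\{1,R(f)+R^*\}$, for $0\le\theta<1$ we have
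$$R(f)-R^*\le\theta\,\mathbb P(f\neq f^*)+t\quad\Longrightarrow\quad R(f)-R^*\le\min\Big\{\theta+t,\ \frac{2\theta R^*+t}{1-\theta}\Big\}.\tag{1}$$

### 2.1 Peer Loss

We call the noise *peer-type* if $T=\gamma I+\mathbf 1b$ with $\gamma>0$. This is the multi-class model in the appendix of Liu & Guo. For $K=2$ it covers every pair of flip rates with sum below one. Under such noise,
$$\mathbb P(f=\tilde Y)=\gamma(1-R(f))+\mathbb E\,b_f.\tag{2}$$
The noisy prior is $\tilde p=\gamma p+b$, so the expected 0-1 peer loss is
$$L_{\rm peer}(f):=\mathbb P(f\ne\tilde Y)-(1-\mathbb E\,\tilde p_f)=\gamma\big(R(f)-B(f)\big),\qquad B(f):=1-\mathbb E\,p_f.\tag{3}$$

### 2.2 Regions and Impurity

A *region* is a set of positive probability of the form $\{x:(f(x),g(x))\in\mathcal B\}$, with $f,g\in\mathcal F$ and $\mathcal B\subseteq[K]^2$. Let $\eta(S)$ and $\mu(S)=\eta(S)T$ be the laws of $Y$ and $\tilde Y$ given $X\in S$. Taking infima over regions, define
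$$\rho=\max_k\inf_S\big(1-\eta_k(S)\big),\qquad a_k=\inf_S\eta_k(S),\qquad a=\max_ka_k.$$
We call $\rho$ the *impurity*. When $\mathcal F$ contains all classifiers, $\rho=0$ is the limiting form of the anchor-point assumption. Since $\mathcal X$ is a region, $a\le p_{\max}<1$. Both quantities are small as soon as $\mathcal F$ contains a good classifier.

**Lemma 1.** *If $R^*<p_{\min}$, then $\rho\le R^*/(p_{\min}+R^*)$. If $R^*<1-p_{\max}$, then $a\le R^*/(1-p_{\max}+R^*)$.*

Sections 3–5 work with the noisy distribution itself, as do Theorems 2–4 of Liu & Guo. Section 6 treats samples.

## 3. Peer Loss with Unequal Priors

Throughout this section the noise is peer-type.

### 3.1 Known Prior

By (3), adding $\gamma B(f)$ to peer loss would remove its bias. We replace the unknown $\gamma$ with
$$\gamma_0=\sup_{f\in\mathcal F}\frac{\max\{0,-L_{\rm peer}(f)\}}{B(f)},$$
which depends only on $p$ and the noisy distribution. The ratio $-L_{\rm peer}(f)/B(f)$ is $\gamma$ times the clean kappa coefficient of $f$ (Cohen, 1960).

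**Theorem 1.** [Second-order guarantee with known prior] *Let $\tilde f$ minimize $L_{\rm peer}+\gamma_0B$ over $\mathcal F$, and put $\theta=\delta_p\min\{1,R^*/(1-p_{\max})\}$. Then*
$$R(\tilde f)-R^*\le\theta\cdot\min\Big\{1,\frac{2R^*}{1-\theta}\Big\}.$$

The right side is zero for equal priors and never exceeds $\delta_p$. These are the two guarantees of Liu & Guo. When $R^*\le(1-p_{\max})/2$, it is at most $4\delta_p(R^*)^2/(1-p_{\max})$.

### 3.2 Unknown Prior

Peer loss compares a prediction $k$ with a label drawn from the whole population. We draw that label from the region where $k$ is rarest:
$$m_k=\inf_S\mu_k(S),\qquad L_{\min}(f)=\mathbb P(f\ne\tilde Y)-(1-\mathbb E\,m_f).$$

**Theorem 2.** [Second-order guarantee with unknown prior] *Let $\tilde f$ minimize $L_{\min}$ over $\mathcal F$. Then $R(\tilde f)\le\frac{1+a}{1-a}R^*$. In particular, if $R^*<1-p_{\max}$, then*
$$R(\tilde f)-R^*\le\frac{2(R^*)^2}{1-p_{\max}}.$$

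The condition says only that some classifier in $\mathcal F$ beats the majority label. For $K=2$, the $m_k$ are the familiar anchor estimates of the flip rates (Menon et al., 2015; Liu & Tao, 2016). Our contribution here is the guarantee when those estimates are inconsistent.

**Example 1.** Let $K=2$, $p_{\min}=0.01$ and $R^*=0.001$. The bound of Liu & Guo on the excess risk is $0.98$. Theorem 2 gives $0.0002$ from the same information.

## 4. Arbitrary Noise Matrices

Now let $T$ be any invertible stochastic matrix. Permuting the clean labels together with the rows of $T$ leaves the noisy distribution unchanged, so no rule can recover the names of the classes. We therefore take $\mathcal F$ to be closed under permutations $\pi$ of $[K]$, and bound
$$R^\circ(f)=\min_\pi R(\pi\circ f).$$

### 4.1 A Noise-Invariant Objective

For $f,g\in\mathcal F$, let $\mu_{f,g}$ be the conditional law of $\tilde Y$ given $(f(X),g(X))$, viewed as a random vector. Let $q(f)$ be the law of $f(X)$. Define
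$$\Psi(f)=\tfrac12\|q(f)-u\|+\sup_{g\in\mathcal F}\ \min_{W\in\mathbb R^{K\times K}}\mathbb E\,\|e_f-\mu_{f,g}W\|_2^2.$$
The second term asks that $f$ be nearly a linear function of the noisy label frequencies, however a peer classifier $g$ subdivides its decisions. Least-squares residuals of cluster indicators were used as a clustering cost by Bach & Harchaoui (2007).

**Lemma 2.** *The value of $\Psi$ does not depend on $T$, and every $f\in\mathcal F$ satisfies*
$$R^\circ(f)\le2R^*+\tfrac12\|p-u\|+\Psi(f).$$

**Theorem 3.** [Constant-factor guarantee for arbitrary noise] *Let $\tilde f$ minimize $\Psi$ over $\mathcal F$. For every $K$, every clean distribution and every invertible $T$,*
$$R^\circ(\tilde f)\le5R^*+\|p-u\|.$$

### 4.2 Learning the Scoring Matrix

We next remove the imbalance term. For a scoring matrix $W$, define
$$R_W(f)=1-\mathbb E\,W_{\tilde Y,f}=1-\mathbb E\,(TW)_{Y,f}.$$
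Thus $R_{T^{-1}}=R$, which is the usual loss correction. Let $\mathcal M$ be the closure of the set of all $\mu(S)$, and put
$$\mathcal W=\{W:\|\mu W\|\le1\text{ for all }\mu\in\mathcal M\},\qquad\rho(W)=1-\min_k\max_{\mu\in\mathcal M}(\mu W)_k.$$
Then $T^{-1}\in\mathcal W$ and $\rho(T^{-1})=\rho$. Our rule has three steps and no parameters.

1. Choose $W\in\mathcal W$ minimizing $\rho(W)$.
2. For each $k$, take a maximizer of $(\mu W)_k$ over $\mathcal M$ as row $k$ of a matrix $T_0$.
3. Return a minimizer $\tilde f$ of $R_{T_0^{-1}}$ over $\mathcal F$.

Step 1 is a preconditioning step, like that of Gillis & Vavasis (2015), but in the $\ell_1$ norm. It works because near-isometries of $\ell_1$ are close to signed permutations in every dimension, the phenomenon behind the theorem of Amir (1965) and Cambern (1967). We prove what we need directly.

**Lemma 3.** *Let $0\le\rho<1/6$. Let $\mathcal H$ be a compact set of probability vectors with $\max_{\eta\in\mathcal H}\eta_k\ge1-\rho$ for all $k$, and let $T$ be any invertible real matrix. Steps 1 and 2, applied to $\mathcal M=\mathcal HT$, give $T_0=MT$ with $M$ stochastic. Moreover, for some permutation $\pi$,*
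$$M_{k,\pi(k)}\ge1-r\quad\text{for all }k,\qquad r=\frac{\rho}{1-6\rho}.$$

**Theorem 4.** [Second-order guarantee for arbitrary noise and prior] *If $\rho<1/9$, then $T_0$ is invertible and*
$$R^\circ(\tilde f)\le\Big(1+\frac{2\rho}{1-9\rho}\Big)R^*.$$
*In particular, if $R^*<p_{\min}/8$, then $R^\circ(\tilde f)-R^*\le2(R^*)^2/(p_{\min}-8R^*)$.*

**When can the class names be recovered?** Row $k$ of $T_0$ is $(1-r)$ times row $\pi(k)$ of $T$, plus $r$ times a probability vector. If $T_{ii}-T_{ij}>r/(1-r)$ for all $j\ne i$, its largest entry therefore lies in column $\pi(k)$. In that case $\pi$ can be read from $T_0$, and Theorem 4 bounds the ordinary risk of $\pi\circ\tilde f$.

**Example 2.** Step 1 cannot be skipped. Let $\mathcal F$ contain all classifiers on three points with clean posteriors $(1-\rho,0,\rho)$, $e_2$ and $e_3$, where $\rho>0$ is arbitrarily small. For $0<s<0.4\rho$, let $T$ have rows $(0.4,0.3,0.3)$, $(0.4-s,0.6+s,0)$ and $(0,0,1)$. This matrix is invertible, and each diagonal entry is the largest in its row and column. Yet the second point uniquely maximizes the frequency of both noisy labels 1 and 2. Choosing regions by noisy label frequency, as anchor estimators do, gives a singular estimate of $T$.

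### 4.3 Large Impurity

Define
$$\Phi(f)=\inf\Big\{\frac{R_W(f)}{1-2\rho(W)}:W\in\mathcal W,\ \rho(W)<\tfrac12\Big\}.$$

**Theorem 5.** [Finite ratio up to impurity one half] *If $\rho<1/2$ and $\tilde f$ minimizes $\Phi$ over $\mathcal F$, then*
$$R^\circ(\tilde f)\le\Big(1+\frac8{1-2\rho}\Big)R^*.$$

## 5. Lower Bounds

A *rule* is any map, possibly randomized, from $\mathcal F$ and the noisy distribution to a classifier. A rule can draw its own sample, so the bounds below hold for every learner at every sample size. Expectations refer to the rule's randomness.

**Theorem 6.** [Two classes] *Consider $K=2$ and peer-type noise. Let $0<\sigma\le1/2$ and $0<\varepsilon\le\sigma/2$.*

*(a) Every rule, even one given $p$, has expected excess risk at least $\delta_p\varepsilon^2/(16\sigma)$ on some problem with $p=(\sigma,1-\sigma)$ and $R^*\le\varepsilon$.*

*(b) Every rule not given $p$ has expected excess risk at least $\varepsilon^2/(16\sigma)$ on some problem with $p_{\min}\in[7\sigma/8,\sigma]$ and $R^*\le\varepsilon$.*

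*(c) Suppose a rule is not given $p$ and is optimal on all balanced problems. If $\sigma<1/2$, the supremum of $\mathbb E R/R^*$ over problems with $p=(\sigma,1-\sigma)$, $\rho=0$ and $0<R^*\le\varepsilon$ is at least $(1-\sigma)/\sigma$.*

Parts (a) and (b) match Theorems 1 and 2 up to constants. Part (c) applies to peer loss, so no sharper analysis can make its excess risk second order. It also shows that Theorem 1 needs the prior in order to be both second order and exact on balanced problems.

**Theorem 7.** [Three or more classes] *Let $K\ge3$, allow any invertible $T$, and fix a rule. In (a) and (b) the rule may be given $p$.*

*(a) For $0<\varepsilon\le3/8$, some problem with $p=u$ and $R^*\le\varepsilon$ has $\mathbb ER^\circ-R^*\ge\min\{\varepsilon,K\varepsilon^2\}/48$.*

*(b) If three entries of $p$ equal $p_{\min}$ and $0<\varepsilon\le p_{\min}$, some problem with prior $p$ and $R^*\le\varepsilon$ has $\mathbb ER^\circ-R^*\ge\varepsilon^2/(27p_{\min})$.*

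*(c) Let $0<\rho_0<1/2$. If $\mathbb ER^\circ\le CR^*$ on all problems with $\rho\le\rho_0$, then $C\ge1+\rho_0/(192(1-2\rho_0))$.*

**Corollary 1.** [The price of an unknown noise matrix] *Let $K\ge3$. Over balanced problems with $R^*\le\varepsilon\le3/8$, the minimax value of $\mathbb ER^\circ-R^*$ lies between*
$$\tfrac1{48}\min\{\varepsilon,K\varepsilon^2\}\qquad\text{and}\qquad40\min\{\varepsilon,K\varepsilon^2\}.$$
*Over all problems with $\rho\le\rho_0<1/2$, the best approximation ratio lies between*
$$1+\frac{\rho_0}{192(1-2\rho_0)}\qquad\text{and}\qquad1+\frac{80\rho_0}{1-2\rho_0}.$$
*For $\rho_0=1/2$ it is infinite.*

## 6. Finite Samples

Let $\mathcal F$ have Natarajan dimension $d$, with the usual measurability conditions. Given $N$ i.i.d. noisy samples, set
$$\zeta=\sqrt{\frac{128\big(K^3+2d\log(NK^2)+\log(8/\delta)\big)}N},\qquad\Lambda=\|T^{-1}\|,$$
and fix $\tau\in[\zeta,1/2]$. We run each rule on the empirical distribution, with two changes. The rules of Theorems 2 and 4 use only regions of empirical mass at least $\tau$. In $\Psi$, we add $3\zeta(1+\|W\|)^2$ inside the minimum over $W$. No rule uses $\gamma$ or $\Lambda$.

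Define $a_\tau$ and $\rho_\tau$ like $a$ and $\rho$, using only regions of probability at least $2\tau$. Lemma 1 holds for $\rho_\tau$ if $2\tau\le p_{\min}-R^*$, and for $a_\tau$ if $2\tau\le1-p_{\max}-R^*$.

**Theorem 8.** *With probability at least $1-\delta$, the empirical versions $\hat f_1,\dots,\hat f_4$ of the rules in Theorems 1–4 satisfy the following. Under peer-type noise, with $\theta$ as in Theorem 1,*
$$R(\hat f_1)-R^*\le\frac1{1-\theta}\Big(2\theta R^*+\frac{12\zeta}{\gamma(1-p_{\max})}\Big),\qquad R(\hat f_2)-R^*\le\frac1{1-a_\tau}\Big(2a_\tau R^*+\frac{6\zeta}{\gamma\tau}\Big).$$
*Under any invertible noise,*
$$R^\circ(\hat f_3)\le5R^*+\|p-u\|+25\Lambda^2\zeta,$$
*and, provided $\rho':=\rho_\tau+2K\Lambda\zeta/\tau\le1/10$,*
$$R^\circ(\hat f_4)\le\Big(1+\frac{2\rho'}{1-9\rho'}\Big)R^*+\frac{40K\Lambda\zeta}{\tau}.$$

The noise matrix enters only through terms that vanish as $N$ grows.

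## 7. Conclusion and Discussion

Unknown noise rates rule out exact optimality in most problems, but their cost is only quadratic in the best achievable risk once that risk is small. This holds for unequal priors, any number of classes and any invertible noise matrix, and the order cannot be improved.

Our results are statistical and concern the 0-1 loss. We do not claim that the objectives can be minimized efficiently. Theorem 5 is proved only at the population level, and the sampling terms in Theorem 8 are not optimized. Tractable surrogates and the best constant in Theorem 3 remain open.

## Proof for Lemma 2

Let $\eta_{f,g}$ be the conditional law of $Y$ given $(f,g)$. Then $\mu_{f,g}W=\eta_{f,g}TW$, and $W\mapsto TW$ is a bijection. Hence $\Psi$ does not depend on $T$.

Fix $f$, and write $\eta=\eta_{f,f^*}$ and $q=q(f)$. We work in the finite-dimensional space of random variables determined by $(f,f^*)$, with inner product $\mathbb E[\varphi\psi]$. Let $\Pi$ be the orthogonal projection onto the span of $\eta_1,\dots,\eta_K$, so that $\operatorname{tr}\Pi\le K$. Let $h_i$ be the indicator of $\{f=i\}$. Taking $g=f^*$ in the definition of $\Psi$ gives
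$$\tfrac12\|q-u\|+\sum_i\mathbb E(h_i-\Pi h_i)^2\le\Psi(f).\tag{4}$$

Put $\bar p_k=\max\{p_k,1/K\}$ and $\bar q_i=\max\{q_i,1/K\}$. Define the positive semidefinite operators
$$G\varphi=\sum_k\frac{\mathbb E[\eta_k\varphi]}{\bar p_k}\,\eta_k,\qquad H\varphi=\sum_i\frac{\mathbb E[h_i\varphi]}{\bar q_i}\,h_i.$$
The $h_i$ are orthogonal and $\mathbb Eh_i^2=q_i\le\bar q_i$, so $H\preceq I$. By Cauchy–Schwarz, $(\mathbb E[\eta_k\varphi])^2\le p_k\mathbb E[\eta_k\varphi^2]$. Dividing by $\bar p_k$ and summing gives $G\preceq I$, and hence $G=\Pi G\Pi\preceq\Pi$.

A product of two positive semidefinite operators has nonnegative trace. Applied to $(\Pi-G)(I-H)$, this gives
$$\operatorname{tr}(GH)\ge\operatorname{tr}G+\operatorname{tr}(\Pi H)-K.\tag{5}$$

We bound the two traces on the right. Note that $\sum_kp_k/\bar p_k=K\sum_k\min\{p_k,1/K\}=K(1-\frac12\|p-u\|)$, and likewise for $q$. Also $\mathbb E\|\eta\|_2^2\ge\mathbb E[2\eta_{f^*}-1]=1-2R^*$. Since $p_k\ge\mathbb E\eta_k^2$ and $1/\bar p_k\le K$,
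$$\operatorname{tr}G=\sum_k\frac{p_k}{\bar p_k}-\sum_k\frac{p_k-\mathbb E\eta_k^2}{\bar p_k}\ge K\big(1-\tfrac12\|p-u\|-2R^*\big).$$
Similarly, by (4),
$$\operatorname{tr}(\Pi H)=\sum_i\frac{q_i-\mathbb E(h_i-\Pi h_i)^2}{\bar q_i}\ge K(1-\Psi(f)).$$

Let $J_{ik}=\mathbb E[h_i\eta_k]=\mathbb P(f=i,Y=k)$ and $D_{ik}=J_{ik}/(K\bar q_i\bar p_k)$. Then $\operatorname{tr}(GH)=K\sum_{i,k}J_{ik}D_{ik}$, so (5) yields
$$\sum_{i,k}J_{ik}D_{ik}\ge1-2R^*-\tfrac12\|p-u\|-\Psi(f).$$
Row $i$ of $D$ sums to at most $q_i/\bar q_i\le1$, and column $k$ sums to at most $p_k/\bar p_k\le1$. Every nonnegative square matrix with row and column sums at most one lies entrywise below a convex combination of permutation matrices (the theorems of von Neumann and Birkhoff; see Marshall et al., 2011, Chapter 2). Therefore
$$\sum_{i,k}J_{ik}D_{ik}\le\max_\pi\sum_iJ_{i,\pi(i)}=1-R^\circ(f).\qquad\blacksquare$$

The last step follows Marcus & Ree (1959). Meilă (2012) gives related comparisons between distances on clusterings.

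# Appendix

We use two elementary facts. If $\|v\|\le1$, then
$$\|v-e_k\|\le(1-v_k)+(1-|v_k|)\le2(1-v_k).\tag{6}$$
Consequently, if $\|P\|\le1$ and every $P_{kk}\ge1-s$ with $s<1/2$, then $\|P-I\|\le2s$. By the Neumann series, $P$ is invertible and
$$\|P^{-1}\|\le\frac1{1-2s}.\tag{7}$$

## Proof for Lemma 1

Let $\mathcal C\subset[K]$ satisfy $c:=\mathbb P(Y\in\mathcal C)>R^*$, and let $S=\{f^*\in\mathcal C\}$. Put $x=\mathbb P(X\in S,Y\notin\mathcal C)$ and $y=\mathbb P(X\notin S,Y\in\mathcal C)$. Then $x+y\le R^*$, and $S$ is a region of probability at least $c-R^*$. The odds of $Y\notin\mathcal C$ given $S$ are
$$\frac{x}{c-y}\le\frac{R^*-y}{c-y}\le\frac{R^*}{c}.$$
Hence $\mathbb P(Y\notin\mathcal C\mid X\in S)\le R^*/(c+R^*)$. Take $\mathcal C=\{k\}$ for $\rho$, and $\mathcal C=[K]\setminus\{k\}$ for $a$. The bound on the probability of $S$ gives the claims about $\rho_\tau$ and $a_\tau$ in Section 6. ∎

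## Proof for Theorem 1

Let $\kappa=\min\{1,\inf_fR(f)/B(f)\}$. Since $B\ge1-p_{\max}$, we have $\kappa\delta_p\le\theta<1$. By (3), $\gamma_0=\gamma(1-\kappa)$, so the objective equals $\gamma(R-\kappa B)$. Comparing $\tilde f$ with $f^*$,
$$R(\tilde f)-R^*\le\kappa\,\mathbb E[p_{f^*}-p_{\tilde f}]\le\theta\,\mathbb P(\tilde f\ne f^*).$$
Apply (1). ∎

## Proof for Theorem 2

We have $m_k=b_k+\gamma a_k$. By (2), $L_{\min}(f)=\gamma(R(f)+\mathbb E\,a_f-1)$. Every $a_k$ lies in $[0,a]$, so
$$R(\tilde f)-R^*\le\mathbb E[a_{f^*}-a_{\tilde f}]\le a\,\mathbb P(\tilde f\ne f^*).$$
The first claim follows from (1). For the second, Lemma 1 gives $a/(1-a)\le R^*/(1-p_{\max})$. ∎

## Proof for Theorem 3

Total variation is at most the probability of disagreement, so $\frac12\|q(f^*)-u\|\le R^*+\frac12\|p-u\|$. Any probability vector $\eta$ satisfies $\|e_j-\eta\|_2^2\le2(1-\eta_j)$. Hence, for every $g$,
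$$\mathbb E\,\|e_{f^*}-\mu_{f^*,g}T^{-1}\|_2^2\le2R^*.\tag{8}$$
Thus $\Psi(\tilde f)\le\Psi(f^*)\le3R^*+\frac12\|p-u\|$. Apply Lemma 2. ∎

## Proof for Lemma 3

Put $\lambda=1/(1-2\rho)$. Choose a matrix $P$ with rows in $\mathcal H$ and $P_{kk}\ge1-\rho$. By (7), $\|P^{-1}\|\le\lambda$. Every $W\in\mathcal W$ has $\|PTW\|\le1$, and therefore
$$\|TW\|\le\lambda.\tag{9}$$
This step uses only $\rho<1/2$. It shows that $\mathcal W$ is compact, so Step 1 has a solution $W$. Let $A=TW$.

Since $\rho(W)\le\rho(T^{-1})\le\rho$, some convex combination of the entries in column $k$ of $A$ is at least $1-\rho$. So $A_{\pi(k),k}\ge1-\rho$ for some index $\pi(k)$. We have
$$2(1-\rho)-\lambda=\lambda(1-6\rho+4\rho^2)>0.$$
By (9), no row contains two such entries, and so $\pi$ is a permutation. Every other entry of $A$ has absolute value at most $o:=\lambda-(1-\rho)$, and $o<1-\rho$.

Fix $k$ and put $\alpha=A_{\pi(k),k}$. A probability vector with $\eta_{\pi(k)}=1-s$ satisfies
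$$\alpha-s(\alpha+o)\le(\eta A)_k\le\alpha-s(\alpha-o).$$
Row $k$ of $M=T_0T^{-1}$ belongs to $\mathcal H$ and maximizes $(\eta A)_k$ there. Compare it with row $\pi(k)$ of $P$. With $s=1-M_{k,\pi(k)}$, we obtain $s(\alpha-o)\le\rho(\alpha+o)$. Since $\alpha\ge1-\rho$,
$$s\le\rho\,\frac{1-\rho+o}{1-\rho-o}=\frac{\rho}{1-6\rho+4\rho^2}\le r.\qquad\blacksquare$$

## Proof for Theorem 4

Apply Lemma 3 with $\mathcal H=\mathcal MT^{-1}$. Here $r<1/3$, so $M$ and $T_0$ are invertible by (7). Reordering the rows of $T_0$ only renames the outputs of $\tilde f$, because $\mathcal F$ is closed under permutations. We may therefore assume that $\pi$ is the identity.

Write $M=(1-r)I+rQ$ with $Q$ stochastic. Then
$$I=(1-r)M^{-1}+rM^{-1}Q,\qquad\|M^{-1}Q\|\le\frac1{1-2r}.$$
Let $R'(f)=1-\mathbb E\,(M^{-1})_{Y,f}$. Substitute the identity above into $R(f)-R^*=\mathbb E[I_{Y,f^*}-I_{Y,f}]$. Two entries in one row of a matrix differ by at most its norm, so
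$$R(f)-R^*\le(1-r)\big(R'(f)-R'(f^*)\big)+\frac r{1-2r}\,\mathbb P(f\ne f^*).\tag{10}$$
Since $TT_0^{-1}=M^{-1}$, the classifier $\tilde f$ minimizes $R'$. Apply (1) with $\theta=r/(1-2r)=\rho/(1-8\rho)$, for which $2\theta/(1-\theta)=2\rho/(1-9\rho)$. The last claim follows from Lemma 1. ∎

## Proof for Theorem 5

Fix $f\in\mathcal F$ and $W\in\mathcal W$ with $\rho(W)<1/2$. Put $A=TW$, $\lambda=1/(1-2\rho)$ and $\lambda'=1/(1-2\rho(W))$. By (9), $\|A\|\le\lambda$.

Choose $P'$ with rows in $\mathcal MT^{-1}$ and $(P'A)_{kk}\ge1-\rho(W)$. Since $\|P'A\|\le1$, (7) shows that $A^{-1}=(P'A)^{-1}P'$ exists and has norm at most $\lambda'$.

Let $\eta$ be the conditional law of $Y$ given $(f,f^*)$. Each cell of $(f,f^*)$ with positive probability is a region, so $\|\eta A\|\le1$ almost surely. By (6),
$$\mathbb E\|\eta-e_{f^*}\|\le2R^*,\qquad\mathbb E\|\eta A-e_f\|\le2R_W(f).$$
The triangle inequality then gives
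$$\mathbb E\|e_{f^*}A-e_f\|\le2\lambda R^*+2R_W(f),\qquad\mathbb E\|e_{f^*}-e_fA^{-1}\|\le2R^*+2\lambda'R_W(f).$$

Call $(i,j)$ *linked* if $\|e_jA-e_i\|<1$ and $\|e_j-e_iA^{-1}\|<1$. Distinct basis vectors are at distance 2, so each $j$ is linked to at most one $i$, and conversely. Extend this matching to a permutation $\pi$. By Markov's inequality,
$$\mathbb P(\pi\circ f\ne f^*)\le\mathbb P\big((f,f^*)\text{ is not linked}\big)\le4\lambda R^*+4\lambda'R_W(f).$$
Taking the infimum over $W$ yields $R^\circ(f)\le R^*+4\lambda R^*+4\Phi(f)$. Finally, the choice $W=T^{-1}$ shows that $\Phi(\tilde f)\le\Phi(f^*)\le\lambda R^*$. ∎

## Proof for Theorem 6

In all our lower bounds, $\mathcal X$ is finite and $\mathcal F$ contains every classifier. We use the following standard source of non-identifiability.

**Lemma 4.** *Suppose two clean distributions have the same law of $X$ and posteriors related by $\eta'(x)=\eta(x)A$, where $A$ is invertible and $A\mathbf 1=\mathbf 1$. Then there are invertible noise matrices under which their noisy distributions coincide. If $A=\alpha I+\mathbf 1v$ with $\alpha>0$, both matrices can be taken peer-type.*

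*Proof.* Let $T'=sI+(1-s)\mathbf 1u$ and $T=AT'=sA+(1-s)\mathbf 1u$. For small $s>0$, both are stochastic and invertible, and $\eta T=\eta'T'$. The last claim is visible from the formulas. ∎

Take three points with $\eta_1(x)=0,\ z,\ 1$ and respective masses $1-\sigma-\varepsilon(1-z),\ \varepsilon,\ \sigma-\varepsilon z$. Class 1 has prior $\sigma$, and $\rho=0$. Define a second problem by $\eta_1'=(1-\kappa)\eta_1+\kappa c$, where $0<\kappa<1$ and $0\le c\le1$. By Lemma 4, the two problems have the same noisy distribution under suitable peer-type noise.

For (a) take $c=\sigma$, and for (b) take $c=0$. Set
$$\kappa=\frac{\varepsilon}{4\sigma},\qquad z=\frac{1-\kappa c}{2-\kappa}\ge\frac12.$$
In the second problem, the prior of class 1 is $\sigma$ in case (a) and $\sigma-\varepsilon/4\ge7\sigma/8$ in case (b). Its posterior at the middle point is $1-z$. Both optimal risks are at most $\varepsilon/2+2\kappa\sigma=\varepsilon$.

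Whichever label the middle point receives, the two excess risks sum to at least
$$\varepsilon(2z-1)=\frac{\varepsilon\kappa(1-2c)}{2-\kappa}\ge\frac{(1-2c)\varepsilon^2}{8\sigma}.$$
The rule's output has the same law in both problems, so one expected excess risk is at least half of this. This proves (a) and (b).

For (c), take $\sigma<z<1/2$, $\kappa=1/2$ and $c=1-\sigma$. The second problem is balanced, and its middle posterior is $(1+z-\sigma)/2>1/2$. So the rule gives the middle point label 1 almost surely. In the first problem it then has risk at least $\varepsilon(1-z)$, while $R^*=\varepsilon z$. Let $z\downarrow\sigma$. ∎

## Proof for Theorem 7

**A cyclic construction.** Fix $0<\beta\le1/4$. Choose $n$ disjoint triples of classes, each class having prior $s$, and index each triple by $\mathbb Z_3$. For each class $k$ in a triple, create two points:

- $x_k$, with mass $(1-\beta)s$ and base posterior $e_k$;
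- $y_k$, with mass $\beta s$ and base posterior $(e_k+e_{k+1})/2$.

Every remaining class $k$ gets one point with mass $p_k$ and posterior $e_k$.

Problems $+$ and $-$ are obtained by applying the linear maps $e_k\mapsto(1-\beta)e_k+\beta e_{k\pm1}$ to the base posteriors within each triple. These maps preserve the prior and are invertible by (7), so Lemma 4 applies. Both problems have impurity $\beta$ and
$$R^*=3ns\big((1-\beta)\beta+\beta/2\big)\le\tfrac92n\beta s.$$

The optimal label of $x_k$ is $k$ in both problems. The optimal label of $y_k$ is $k+1$ in problem $+$ and $k$ in problem $-$. A nonoptimal label costs at least $\beta^2s/2$ at $y_k$, and at least $(1-\beta)(1-2\beta)s\ge\beta^2s/2$ at $x_k$.

If a classifier gives $x_k$ and $y_k$ the same label, it is nonoptimal on this pair in problem $+$ under every renaming. If it gives them different labels, the same holds in problem $-$. The $3n$ pairs are disjoint, so the two values of $R^\circ-R^*$ sum to at least $3n\beta^2s/2$. In one of the problems, therefore,
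$$\mathbb ER^\circ-R^*\ge\tfrac34n\beta^2s\ge\tfrac\beta6R^*.\tag{11}$$

**Parts (a) and (b).** Let $s=p_{\min}$. If $\varepsilon\le9s/8$, take $n=1$ and $\beta=2\varepsilon/(9s)$. Then $R^*\le\varepsilon$, and (11) gives $\varepsilon^2/(27s)$. This proves (b), and also (a) when $K\varepsilon\le9/8$.

In the remaining case of (a), take $\beta=1/4$ and $n=\lfloor8K\varepsilon/9\rfloor$. Then $4K\varepsilon/9\le n\le K/3$ and $R^*\le\varepsilon$, and (11) gives $\varepsilon/48$.

**Part (c).** With $\beta=\min\{\rho_0,1/4\}$, (11) gives $C\ge1+\rho_0/12$. This suffices when $\rho_0\le15/32$.

For larger $\rho_0$, put $t=4(1-2\rho_0)\le1/4$ and $c=4\rho_0/3$. Let $A$ act on the first three classes with rows
$$(t,0,1-t),\qquad(0,t,1-t),\qquad(c,c,1-2c),$$
and as the identity on the others. Its determinant is $t(t-2c)\ne0$. Consider the following posteriors.

| Point | $\eta$ | $\eta'=\eta A$ |
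|---|---|---|
| $x_1$ | $(1,0,0)$ | $(t,0,1-t)$ |
| $x_2$ | $(0,1,0)$ | $(0,t,1-t)$ |
| $x_3$ | $(1/4,0,3/4)$ | $(1-\rho_0,\rho_0,0)$ |
| $x_4$ | $(0,1/4,3/4)$ | $(\rho_0,1-\rho_0,0)$ |

Add one pure point for each further class. Give $x_1$ and $x_2$ mass $(1-\omega)/2$ each, and spread the mass $\omega>0$ evenly over the other points. Lemma 4 applies, both impurities are at most $\rho_0$, and the optimal risks are at most $\omega$ and $t+\omega$.

If $f(x_1)=f(x_2)$, then $R^\circ(f)\ge(1-\omega)/2$ in the first problem. Otherwise, under any renaming, one of these two points is not labelled 3. In the second problem that point has conditional error at least $1-t$, and the other has conditional error at least $t$. So $R^\circ(f)\ge(1-\omega)/2$ there.

Hence $C(t+2\omega)\ge(1-\omega)/2$. Letting $\omega\to0$ and using $1-2\rho_0\le1/16$,
$$C\ge\frac1{8(1-2\rho_0)}\ge1+\frac1{16(1-2\rho_0)}.\qquad\blacksquare$$

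## Proof for Corollary 1

The lower bounds are Theorem 7(a) and (c). The case $\rho_0=1/2$ follows by letting $\rho_0\uparrow1/2$.

For balanced problems with $\varepsilon\le1/(10K)$, Theorem 4 gives excess risk at most $10K\varepsilon^2$. For larger $\varepsilon$, Theorem 3 gives $4\varepsilon\le40\min\{\varepsilon,K\varepsilon^2\}$. For the ratio, use Theorem 4 when $\rho_0\le1/10$ and Theorem 5 otherwise. ∎

## Proof for Theorem 8

Natarajan's lemma bounds the number of restrictions of $\mathcal F$ to $N$ points by $(NK^2)^d$ (Shalev-Shwartz & Ben-David, 2014, Lemma 29.4). So the sets $\{(x,y):(f(x),g(x),y)\in\mathcal B\}$, with $\mathcal B\subseteq[K]^3$, have shatter coefficient $s_N\le2^{K^3}(NK^2)^{2d}$. The VC inequality bounds the probability that their uniform deviation exceeds $t$ by $8s_Ne^{-Nt^2/32}$ (Devroye et al., 1996, Theorem 12.5).

Take $t=\zeta/2$. With probability at least $1-\delta$, the empirical and true laws of $(f,g,\tilde Y)$ are within $\ell_1$ distance $\zeta$ for all $f,g\in\mathcal F$. We work on this event and mark empirical quantities with hats.

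Call a region *retained* if its empirical mass is at least $\tau$. Every region of probability at least $2\tau$ is retained. Normalizing two nonnegative vectors $\hat\nu,\nu$ leaves them within distance $2\|\hat\nu-\nu\|/\|\hat\nu\|$. Hence every retained region satisfies
$$\|\hat\mu(S)-\mu(S)\|\le2\zeta/\tau.\tag{12}$$

**First rule.** Uniformly over $\mathcal F$, we have $|\hat L_{\rm peer}-L_{\rm peer}|\le2\zeta$ and $|\hat B-B|\le\zeta$. Since $\hat B\ge1-p_{\max}$ and $\gamma_0\le1$, it follows that $|\hat\gamma_0-\gamma_0|\le3\zeta/(1-p_{\max})$. The empirical objective is thus within $6\zeta/(1-p_{\max})$ of $\gamma(R-\kappa B)$. Repeat the proof of Theorem 1, using (1) with $t=12\zeta/(\gamma(1-p_{\max}))$.

**Second rule.** Let $a_k'\in[0,a_\tau]$ be the infimum of $\eta_k(S)$ over retained regions. By (12), $|\hat m_k-b_k-\gamma a'_k|\le2\zeta/\tau$. The empirical objective is thus within $3\zeta/\tau$ of $\gamma(R(f)+\mathbb E\,a'_f-1)$. Repeat the proof of Theorem 2, using (1) with $t=6\zeta/(\gamma\tau)$.

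**Third rule.** Fix $f,g,W$ and a cell of $(f,g)$ on which $f=i$. Let $\nu_k$ be the probability of lying in this cell and having noisy label $k$, and let $U=\mathbf 1e_i-W$. The cell contributes $\|\nu U\|_2^2/\|\nu\|$ to the squared error, with value zero at $\nu=0$. The partial derivative of this expression in $\nu_k$ is
$$\frac{2\langle\nu U,e_kU\rangle}{\|\nu\|}-\frac{\|\nu U\|_2^2}{\|\nu\|^2},$$
which has absolute value at most $3(1+\|W\|)^2$. Summing over cells, the empirical and true squared errors differ by at most the penalty $3\zeta(1+\|W\|)^2$. The balance terms differ by at most $\zeta/2$.

Writing $\hat\Psi$ for the penalized objective and using (8),
$$\Psi(\hat f_3)\le\hat\Psi(\hat f_3)+\tfrac\zeta2\le\hat\Psi(f^*)+\tfrac\zeta2\le3R^*+\tfrac12\|p-u\|+\zeta+6\zeta(1+\Lambda)^2.$$
Since $T^{-1}\mathbf 1=\mathbf 1$, we have $\Lambda\ge1$, so the last two terms total at most $25\Lambda^2\zeta$. Apply Lemma 2.

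**Fourth rule.** Put $\xi=2\Lambda\zeta/\tau$ and
$$\Gamma=\frac{I+\xi\mathbf 1\mathbf 1^\top}{1+K\xi}.$$
This matrix is stochastic and invertible, and $\|\Gamma-I\|\le2K\xi$. For a retained region $S$, the vector $\hat\mu(S)T^{-1}$ sums to one and is within $\xi$ of $\eta(S)$ by (12). Hence $\hat\mu(S)T^{-1}\Gamma$ is a probability vector, entrywise at least $\eta(S)/(1+K\xi)$.

These vectors form a finite set $\mathcal H$ that satisfies the hypothesis of Lemma 3 with parameter $\rho'=\rho_\tau+K\xi$. Apply the lemma with the invertible matrix $\Gamma^{-1}T$. After renaming classes, $\hat T_0=M\Gamma^{-1}T$, where $M$ is stochastic, $M_{kk}\ge1-r$ and $r=\rho'/(1-6\rho')\le1/4$. Thus $\|M^{-1}\|\le2$ and $\|\hat T_0^{-1}\|\le2\Lambda$.

The empirical objective is within $2\Lambda\zeta\le\xi$ of $1-\mathbb E\,(\Gamma M^{-1})_{Y,f}$. That quantity is within $4K\xi$ of $R'(f)=1-\mathbb E\,(M^{-1})_{Y,f}$. Hence $R'(\hat f_4)-R'(f^*)\le10K\xi$. Apply (10), and then (1) with $\theta=\rho'/(1-8\rho')\le1/2$ and $t=10K\xi$. ∎
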